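# The cost of H-splittings in the accelerated modulus-based matrix splitting iteration method for symmetric nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the accelerated modulus-based matrix splitting iteration can be made for complementarity problems with function $Az+\phi(z)$. Here $A$ is a symmetric $H_+$-matrix with Jacobi radius at most $\mu\in[\sqrt3/2,1)$, and $\phi$ is diagonal with $0\le\phi_i'\le\psi a_{ii}$, where $\psi\ge1$. Let $r$ be the convergence factor in the worst case over $\phi$. With two $H$-splittings, as assumed by Chen, Lin and Dong (*AIMS Math.*, 2025), the best gap $1-r$ that can be guaranteed on this class has order $(1-\mu)/\psi$, even with an arbitrary positive diagonal parameter matrix. With unrestricted splittings it has order $\sqrt{1-\mu}/\psi$. The faster rate is attained from every initial vector by a sparse triangular sweep. For red–black ordered matrices, the usual AOR splitting attains it, with parameters far outside the range $0<\beta\le\alpha<2$. Within that range, $1-r\le2(1-\mu^2)/\psi$ for every symmetric nonsingular $M$-matrix with Jacobi radius $\mu$.

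**Keywords:** nonlinear complementarity problem; modulus-based method; $H$-splitting; lower bound; overrelaxation

**Mathematics Subject Classification:** 65F10, 90C33

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $\phi:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $z$ with
$$z\ge0,\qquad f(z):=Az+\phi(z)\ge0,\qquad z^Tf(z)=0 .$$
Discretized obstacle problems with a nonlinear source are a standard instance; see [2] for background.

For constant $\phi$ this is the linear complementarity problem (LCP). Bai [3] introduced modulus-based matrix splitting iterations for the LCP, and Zheng and Yin [4] added a second splitting so that new components can be used at once. A recent survey is [5]. Xia and Li [6] treated the NCP, and the accelerated modulus-based matrix splitting (AMMS) method was extended to it in [7, 8].

Chen, Lin and Dong [1] replaced the $H$-compatible splittings of [8] by $H$-splittings, dropped a smallness condition on $\phi$, and gave a range with $0<\beta\le\alpha<2$ for the AOR parameters. One motive they give is that a larger family of splittings may contain faster methods. The optimality results of [8, 9] select Gauss–Seidel parameters, but they minimize an upper bound on the error, so they do not limit the true speed.

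The natural benchmark is a square root. Let $\mu$ be the Jacobi radius of a symmetric matrix. For consistently ordered linear systems, Young's SOR method improves the gap $1-r$ from order $1-\mu$ to order $\sqrt{1-\mu}$ [10]. For positive definite LCPs, the modulus method of [11] gains a square root by solving a shifted linear system at each step. Nesterov's method [12] and the overrelaxed heavy-ball method of Wei and Chen [13] gain it for convex problems by storing a second vector. Such gains need not survive a nonlinearity, as the plain heavy-ball method shows [14].

We ask whether the AMMS method itself, which is stationary and evaluates $\phi$ only at the previous iterate, can gain the square root. We consider symmetric $H_+$-matrices and diagonal $\phi$ with $0\le\phi_i'\le\psi a_{ii}$, where $\psi>0$. Rates are worst cases over $\phi$. For fixed $\psi$ and $\mu$ near $1$, we prove the following.

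- On an explicit family of matrices, any two $H$-splittings and any parameter matrix give $1-r=O(1-\mu)$. For the AOR range of [1], this holds on every symmetric nonsingular $M$-matrix.
- Every symmetric $H_+$-matrix has sparse splittings, with an explicit step, that converge globally with a gap of order at least $\sqrt{1-\mu}$.
- No choice of splittings guarantees a better order on this class. For $\psi\ge1$, the bounds also match in their dependence on $\psi$.

We know of no earlier matching bounds for the AMMS method. Section 2 collects the tools, Section 3 contains the results and proofs, Section 4 treats the five-point matrix, and Section 5 concludes.

## 2. Preliminaries

Write $A=D_A-B_A=D_A-L_A-U_A$, where $D_A$ is diagonal and $L_A$, $U_A$ are strictly lower and upper triangular. Inequalities and absolute values are entrywise. The comparison matrix is $\langle A\rangle=|D_A|-|B_A|$. We use the standard theory of nonnegative matrices and $M$-matrices [17], and the following terms.

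- $A$ is an $H_+$-matrix if its diagonal is positive and its *Jacobi radius* $\rho(D_A^{-1}|B_A|)$ is less than $1$.
- $A=M-N$ is an $H$-splitting if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix.
- $\mathcal F_\psi(A)$ is the set of maps $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))^T$ with each $\phi_i$ differentiable and $0\le\phi_i'\le\psi a_{ii}$. Throughout, $\psi>0$.

The Euclidean inner product and norm are $x\cdot y$ and $\|x\|$, and $\|x\|_A^2=x\cdot Ax$. For a sequence, $\Delta x^k=x^{k+1}-x^k$. For $0<\mu<1$ we always write
$$\delta=\sqrt{1-\mu^2}.$$
In every problem below, $f$ is the gradient of a strongly convex function, so the NCP has a unique solution $z^*$.

**Lemma 2.1.** [12, Theorem 2.1.5] *If $E:\mathbb R^n\to\mathbb R$ is convex with $\Lambda$-Lipschitz gradient, then*
$$\frac1{2\Lambda}\|\nabla E(y)-\nabla E(z)\|^2\le E(y)-E(z)-\nabla E(z)\cdot(y-z)\le\frac\Lambda2\|y-z\|^2 .$$

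**Lemma 2.2.** [18] *If $Z\ge0$, then the matrix with entries $\sqrt{z_{ij}z_{ji}}$ has spectral radius at most $\rho(Z)$.*

## 3. New results

We first recall the method. Its scalar parameter $\sigma$ only rescales $x$, so we take $\sigma=2$.

**Method 3.3.** [8] *Let $\Omega$ be a positive diagonal matrix and $A=M_1-N_1=M_2-N_2$. Starting from $x^1$, put $z^k=\frac12(x^k+|x^k|)$ and determine $x^{k+1}$ from*
$$(\Omega+M_1)x^{k+1}=N_1x^k+(\Omega-M_2)|x^k|+N_2|x^{k+1}|-2\phi(z^k).\tag{3.1}$$

The AMAOR method is the case
$$M_1=\frac1\alpha(D_A-\beta L_A),\qquad M_2=D_A-U_A,\qquad\alpha>0 .$$

Put $w^k=x^k-z^k$, so that $w^k\le0$ and $w^k\cdot z^k=0$. Then (3.1) is equivalent to
$$P\Delta z^k+Q\Delta w^k+f(z^k)+\Omega w^k=0,\tag{3.2}$$
where
$$P=\tfrac12(\Omega+M_1-N_2),\qquad Q=\tfrac12(\Omega+M_1+N_2).$$
The fixed point is $x^*=z^*+w^*$ with $w^*=-\Omega^{-1}f(z^*)$.

**Definition 3.4.** Fix $A,\psi,\Omega,M_1,M_2$. The *convergence factor* $r$ is the infimum of all $\varrho>0$ such that, for each $\phi\in\mathcal F_\psi(A)$, there is a constant $K$ with
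$$\|z^k-z^*\|\le K\varrho^k\|x^1-x^*\|\qquad\text{for all }x^1\text{ and }k .$$
We set $r=\infty$ if (3.1) is not always uniquely solvable.

Thus the method may depend on $A$ and $\psi$, and it must serve every $\phi$ with that derivative bound, as in [1].

Let $S_1,S_2$ be positive diagonal matrices. Replacing each matrix $X$ in (3.1) by $S_1XS_2$, $\phi$ by $S_1\phi(S_2\,\cdot)$, and $x$ by $S_2^{-1}x$ preserves $r$, $\psi$, the Jacobi radius, $H$-splittings and the AMAOR form. For symmetric $A$ we may therefore assume $D_A=I$.

**Lemma 3.5.** *Let $D_A=I$ and $0\le s\le\psi$, and let $\Pi$ be a diagonal matrix with entries in $\{0,1\}$. Put*
$$G(\eta)=(\eta P+A+sI)\Pi+(\eta Q+\Omega)(I-\Pi).$$
*If $G(\eta)y=0$ and $\Pi y\ne0$ for some $\eta\in\mathbb C$ and $y\in\mathbb C^n$, then $r\ge|1+\eta|$.*

*Proof.* Let $x^*_i=1$ where $\Pi_{ii}=1$, and $x^*_i=-1$ elsewhere. Choose $q$ so that $x^*$ is the fixed point for $\phi(z)=sz+q$. For fixed $k$ and small $\varepsilon>0$, the vectors
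$$x^{j+1}=x^*+\varepsilon\operatorname{Re}\big((1+\eta)^jy\big),\qquad0\le j\le k,$$
have the signs of $x^*$, so they satisfy (3.2). The same holds for imaginary parts. Hence $|1+\eta|^k\|\Pi y\|\le K\varrho^{k+1}\|y\|$ for all $k$, whenever $\varrho$ is admissible in Definition 3.4. ∎

The first theorem gives lower bounds on $r$ with no sparsity or triangularity assumption on the splittings.

**Theorem 3.6.** *Let $n$ be even, $0<\mu<1$, and*
$$A=I-\mu J,\qquad J=\begin{pmatrix}0&I\\ I&0\end{pmatrix}.$$
*For every positive diagonal $\Omega$, the following hold.*

*(i) For any two $H$-splittings, $1-r\le2(1+\psi)\delta^2/\psi^2$.*

*(ii) For any two $H$-splittings with $\langle M_1\rangle\ge\langle M_2\rangle$, $1-r\le2\delta^2/\psi$.*

*(iii) For the AMAOR method with $0\le\beta/\alpha<3+2\psi$,*
$$1-r\le\frac{4(1+\psi)\delta^2}{\psi(3+2\psi-\beta/\alpha)}.$$

*(iv) For any two splittings, $1-r\le2\delta/\sqrt{\psi(2+\psi)}$.*

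*Proof.* We may assume $r<1$. Then $P$ is nonsingular, since otherwise the step from a positive fixed point would not be unique. By Lemma 3.5 with $\Pi=I$, the eigenvalues of
$$X_s=(A+sI)^{-1}P,\qquad0\le s\le\psi,$$
have the form $1/(1-\lambda)$ with $|\lambda|\le r$. Their real parts are at least $1/2$, and their moduli are at most $1/(1-r)$. Therefore
$$\left(\frac{(1+\psi)^2-\mu^2}{\delta^2}\right)^{n/2}=\frac{|\det X_0|}{|\det X_\psi|}\le\left(\frac2{1-r}\right)^n,$$
which proves (iv). This step is in the spirit of Kahan's determinant bound for SOR [10].

For the other parts we use traces. Put $\Sigma=\frac2n\operatorname{tr}P$ and $t=-\frac{2\mu}n\operatorname{tr}(JP)$. Since $J^2=I$,
$$1\le\frac2n\operatorname{tr}X_s=\frac{(1+s)\Sigma-t}{(1+s)^2-\mu^2}\le\frac2{1-r}.$$
The left inequality at $s=\psi$ gives $(1+\psi)(\Sigma-t)\ge\psi(2+\psi-t)$. The right inequality at $s=0$ then yields
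$$1-r\le\frac{2(1+\psi)\delta^2}{\psi(2+\psi-t)}\qquad\text{whenever }t<2+\psi.\tag{3.3}$$

It remains to bound $t$, which is at most the average of $\mu(|p_{ij}|+|p_{ji}|)$ over the pairs $j=i+n/2$. For an $H$-splitting $A=M-N$ and such a pair, put $h_{ij}=|m_{ij}|+|n_{ij}|\ge\mu$, and similarly $h_{ji}$. The matrix $\langle M\rangle-|N|$ has diagonal entries in $(0,1]$ and positive principal minors, so $h_{ij}h_{ji}<1$. From $(h_{ij}-\mu)(h_{ji}-\mu)\ge0$ we get
$$\mu(h_{ij}+h_{ji})<1+\mu^2<2 .$$
Both $|m_{ij}|$ and $|n_{ij}|$ are at most $(h_{ij}+\mu)/2$. Hence $\mu(|m_{ij}|+|m_{ji}|)<2$, and likewise for $N$. Applying this to $M_1$ and $N_2$ gives $t<2$.

If also $\langle M_1\rangle\ge\langle M_2\rangle$, then $2|p_{ij}|\le|(M_2)_{ij}|+|(N_2)_{ij}|$ for $i\ne j$, so $t<1$. For the AMAOR method, $t=\mu^2(1+\beta/\alpha)/2$. Now (3.3) gives (i)–(iii). ∎

For the AOR range of [1], the obstruction does not depend on a special matrix or ordering.

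**Theorem 3.7.** *Let $A$ be a symmetric nonsingular $M$-matrix with Jacobi radius $\mu$, and suppose $\delta\le\psi/(1+\psi)$. If $0\le\alpha-\beta\le2$, then for every positive diagonal $\Omega$ the AMAOR method satisfies*
$$1-r\le2\delta^2/\psi .$$

*Proof.* Assume $D_A=I$ and $r<1$. Put $T=\operatorname{diag}(\tau_i)=\frac12(\Omega+I/\alpha)$ and $t=(\alpha+\beta)/(2\alpha)\le1$. Then
$$P=T-tL_A,\qquad Q=T+(1-t)L_A .$$

We claim that $2\tau_i\ge1+\psi$ for all $i$. Suppose this fails for some $i$. In Lemma 3.5 take $s=\psi$ and let $\Pi$ select the $i$-th coordinate. Then $\det G(\eta)$ has degree $n$ and leading coefficient $\prod_j\tau_j>0$.

The columns $j\ne i$ of $G(-2)$ are those of $-\alpha^{-1}(I+(\alpha-\beta)L_A)$. Let $H$ be the leading principal submatrix of $I+(\alpha-\beta)L_A$ of order $i-1$, and let $l=-(a_{i1},\dots,a_{i,i-1})^T$. By symmetry, the $i$-th column of $G(-2)$ begins with $-l$, followed by $1+\psi-2\tau_i$. Taking a Schur complement gives
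$$\det G(-2)=(-\alpha)^{1-n}\big[1+\psi-2\tau_i+(\alpha-\beta)\,l^TH^{-1}l\big].$$
The symmetric part of $H$ is a principal submatrix of the positive definite matrix $I+\frac{\alpha-\beta}2B_A$. So the bracket is positive, and $\det G$ has a real zero $\eta<-2$.

A corresponding null vector has $y_i\ne0$, because $\eta Q+\Omega$ is triangular with negative diagonal. Lemma 3.5 now gives $r>1$, a contradiction. This proves the claim.

Next take $\Pi=I$ and $s=0$. Put $\tau=(1+\psi)/2$ and $h_0=2\delta^2/\psi$. The hypothesis on $\delta$ gives $h_0\le1/2$ and $\tau h_0\le\delta$. For $0\le h\le h_0$,
$$G(-h)=I-Z(h),\qquad Z(h)=hT+(1-th)L_A+U_A\ge0 .$$
We have $\rho(Z(0))=\mu<1$. By the claim and Lemma 2.2,
$$\rho(Z(h_0))\ge\tau h_0+\mu\sqrt{1-h_0}\ge1,$$
where the last step follows from
$$\mu^2(1-h_0)-(1-\tau h_0)^2\ge-\delta^2+\psi h_0-\tau^2h_0^2\ge0 .$$
Thus $\rho(Z(h))=1$ for some $h\in(0,h_0]$. By the Perron–Frobenius theorem $G(-h)$ is singular, and Lemma 3.5 gives $r\ge1-h_0$. ∎

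We now construct the fast method. We take $\alpha$ small and make $(\alpha+\beta)/2$ equal to Young's optimal SOR parameter. The theorem allows nondiagonal $\phi$, which we need afterwards.

**Theorem 3.8.** *Let $\sqrt3/2\le\mu<1$, and let $A$ have the red–black form*
$$A=\begin{pmatrix}I&-C\\-C^T&I\end{pmatrix},\qquad\|C\|_2\le\mu .$$
*Let $\phi$ be the gradient of a convex function on $\mathbb R^n$, with Lipschitz constant at most $\psi$. Choose*
$$0<\alpha\le\frac1{4(2+\psi)},\qquad\beta=\frac4{1+\delta}-\alpha,\qquad\Omega=\frac1\alpha D_A.\tag{3.4}$$
*Then for every $x^1$ and $k\ge0$, the AMAOR iterates satisfy*
$$\|z^{k+1}-z^*\|_A^2\le\frac{13}\alpha\,e^{-\alpha\delta k/13}\,\|x^1-x^*\|^2.\tag{3.5}$$
*In particular, $1-r\ge\alpha\delta/27$.*

The proof tests one block of the iteration against an exponential average of the iterates. This is a form of the Zames–Falb multiplier technique [15], which was brought into optimization in [16].

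*Proof.* Put
$$\gamma=\frac2{1+\delta},\qquad\nu=\gamma-\alpha,\qquad\ell=\nu\mu .$$
Since $\delta\le1/2$ and $\alpha\le1/8$, we have $1<\ell<\nu<\gamma<2$.

Split $z^k=(a^k,b^k)$, $w^k=(u^k,v^k)$ and $f^k=f(z^k)=(f_R^k,f_B^k)$ according to the blocks. Put
$$y^k=a^k+u^k,\qquad p^k=\Delta a^k,\qquad g^k=\Delta y^k .$$
As $\alpha P=I-\gamma L_A$ and $\alpha Q=I-\nu L_A$, equation (3.2) reads
$$p^k+u^{k+1}+\alpha f_R^k=0,\tag{3.6}$$
$$\Delta b^k+v^{k+1}+\alpha f_B^k=C^T(\alpha p^k+\nu g^k).\tag{3.7}$$
By (3.6), $y^{k+1}=a^k-\alpha f_R^k$, so $g^{k+1}=p^k-\alpha\Delta f_R^k$.

Define the averages $c^1=b^1$ and $c^{k+1}=(b^{k+1}+\ell c^k)/(1+\ell)\ge0$. Put $d^k=\Delta c^k$ and $d^0=0$. Then
$$b^k-c^k=\ell d^{k-1},\qquad b^{k+1}-c^k=(1+\ell)d^k.\tag{3.8}$$
By complementarity, both terms of
$$s_k:=u^{k+1}\cdot p^k+v^{k+1}\cdot d^k=-u^{k+1}\cdot a^k-\frac{v^{k+1}\cdot c^k}{1+\ell}$$
are nonnegative.

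Let $\nabla E=f$ with $E(z^*)=0$, and put $\mathcal D(z',z)=E(z')-E(z)-f(z)\cdot(z'-z)$. The map $f$ has Lipschitz constant at most $2+\psi\le1/(4\alpha)$. Lemma 2.1, applied to $E$ and to the potential of $\phi$, gives
$$\mathcal D(z',z)\ge2\alpha\|f(z')-f(z)\|^2,\qquad2\mathcal D(z',z)\ge\|z'-z\|_A^2+\frac{\|\phi(z')-\phi(z)\|^2}\psi.\tag{3.9}$$
A hat denotes the difference from the value at the fixed point, with $\hat c^k=c^k-b^*$ and $\hat\phi^k=\phi(z^k)-\phi(z^*)$. Define
$$R_k=\Big(\|\hat z^k\|_A^2+\|\hat\phi^k\|^2/\psi\Big)^{1/2},\qquad W_k=\alpha\big(E(z^k)-\ell f_B^k\cdot d^{k-1}\big),$$
$$V_k=W_k+\frac\ell2\big(\|d^{k-1}\|^2+\|g^k\|^2\big).$$
Below, an omitted superscript is $k$.

*Step 1: $V_k$ controls the error.* Let $\bar z=(a,c)\ge0$. By (3.8),
$$W_k=\alpha\mathcal D(z,z^*)+\alpha f(z^*)\cdot(\bar z-z^*)-\alpha\ell\hat f_B\cdot d^{k-1}.$$
The middle term is nonnegative. Put $t_1^2=\alpha\mathcal D(z,z^*)$ and $t_2^2=\ell\|d^{k-1}\|^2$, with $t_1,t_2\ge0$. By (3.9) and $\ell<2$, the last term has modulus at most $t_1t_2$. Since
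$$t_1^2-t_1t_2+\tfrac12t_2^2\ge\max\{\tfrac12t_1^2,\tfrac14t_2^2\},$$
we obtain
$$V_k\ge\frac\alpha4R_k^2+\frac12\|g^k\|^2,\qquad V_k\ge\frac14\|d^{k-1}\|^2.\tag{3.10}$$

*Step 2: $V_k$ decreases.* Put $h=\alpha\Delta f^k=(h_R,h_B)$ and $\xi=d^k-d^{k-1}$, so that $\Delta b=d+\ell\xi$. Multiply (3.6) by $p$ and (3.7) by $d$, and add:
$$0=\|p\|^2+\Delta b\cdot d+s_k+\alpha(f_R\cdot p+f_B\cdot d)-(\alpha p+\nu g)\cdot Cd .$$
We use the relations
$$\begin{aligned}
\Delta b\cdot d&=\|d\|^2+\tfrac\ell2\big(\|d\|^2-\|d^{k-1}\|^2+\|\xi\|^2\big),\\
\alpha(f_R\cdot p+f_B\cdot d)&=\Delta W_k-\alpha\mathcal D(z^{k+1},z^k)+\ell h_B\cdot d,\\
(\alpha p+\nu g)\cdot Cd&\le\tfrac{\alpha\mu}2\|p\|^2+\tfrac\ell2\|g\|^2+\tfrac{\gamma\mu}2\|d\|^2,\\
\|g^{k+1}\|^2&=\|p\|^2-2h_R\cdot p+\|h_R\|^2 .
\end{aligned}$$
Together with $h_R\cdot p+h_B\cdot d=h\cdot\Delta z-\ell h_B\cdot\xi$, they give
$$\begin{aligned}
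V_k-V_{k+1}\ge{}&\big(1-\tfrac{\gamma\mu}2\big)\big(\|p\|^2+\|d\|^2\big)+s_k-\tfrac\ell2\|h_R\|^2\\
&+\big[\ell h\cdot\Delta z-\alpha\mathcal D(z^{k+1},z^k)\big]+\big[\tfrac\ell2\|\xi\|^2-\ell^2h_B\cdot\xi\big].
\end{aligned}$$
Since $h\cdot\Delta z=\alpha\mathcal D(z^{k+1},z^k)+\alpha\mathcal D(z^k,z^{k+1})$ and $\ell>1$, the first bracket is at least $(4\ell-2)\|h\|^2$ by (3.9). The second bracket is at least $-\frac12\ell^3\|h_B\|^2$.

For $1<\ell<2$ we have $4\ell-2\ge\ell^3/2$ and $4\ell-2-\ell/2\ge3/2$. Also $1-\gamma\mu/2\ge\delta/(1+\delta)\ge2\delta/3$. Therefore
$$V_k-V_{k+1}\ge\tfrac{2\delta}3\big(\|p\|^2+\|d\|^2\big)+s_k+\tfrac32\|h_R\|^2 .$$
Using $g^{k+1}=p-h_R$, the Cauchy–Schwarz inequality and $\frac3{2\delta}+\frac23\le\frac2\delta$, we conclude that
$$\|p^k\|^2+\|d^k\|^2+s_k\le\frac3{2\delta}(V_k-V_{k+1}),\qquad\|g^{k+1}\|^2\le\frac2\delta(V_k-V_{k+1}).\tag{3.11}$$

*Step 3: $V_k$ is bounded by the increments, up to a telescoping term.* We have $\|\hat a-C\hat b\|\le\|\hat z\|_A\le R_k$ and
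$$\hat y^{k+1}-C\hat b=(1-\alpha)(\hat a-C\hat b)-\alpha\hat\phi_R .$$
As $(1-\alpha)^2+\alpha^2\psi\le1$, the Cauchy–Schwarz inequality gives
$$\|\hat y^{k+1}-C\hat b\|\le R_k.\tag{3.12}$$
Multiply (3.6) by $\hat a$ and (3.7) by $\hat c$, and add:
$$0=\hat a\cdot p+\hat c\cdot\Delta b+(w^{k+1}+\alpha f)\cdot(\bar z-z^*)-C\hat c\cdot(\alpha p+\nu g).$$
Put $\chi=\alpha\|p\|+\nu\|g\|$. By (3.8), (3.9) and (3.12),
$$\begin{aligned}
w^{k+1}\cdot(\bar z-z^*)&\ge-u^{k+1}\cdot p-(1+\ell)v^{k+1}\cdot d\ge-3s_k,\\
\alpha f\cdot(\bar z-z^*)&=W_k+\alpha\mathcal D(z^*,z)\ge W_k+\tfrac\alpha2R_k^2,\\
C\hat c\cdot(\alpha p+\nu g)&\le\alpha\hat a\cdot p+\nu\hat y^{k+1}\cdot g+\big(R_k+2\|d^{k-1}\|\big)\chi .
\end{aligned}$$
Define
$$Y_k=\tfrac12\big((1-\alpha)\|\hat a^k\|^2+\|\hat b^k\|^2-\nu\|\hat y^k\|^2-\ell^2\|d^{k-1}\|^2\big).$$
Expanding the squares and using (3.8), we find
$$(1-\alpha)\hat a\cdot p+\hat c\cdot\Delta b-\nu\hat y^{k+1}\cdot g=\Delta Y_k-\tfrac{1-\alpha}2\|p\|^2-\big(\ell+\tfrac12\big)\|d\|^2-\tfrac\nu2\|g\|^2 .$$
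Now use $R_k\chi\le\frac\alpha2R_k^2+\frac1{2\alpha}\chi^2$ and $2\|d^{k-1}\|\chi\le\|d^{k-1}\|^2+\chi^2$. The result is
$$V_k+\Delta Y_k\le\tfrac12\|p\|^2+\tfrac52\|d\|^2+3s_k+2\|d^{k-1}\|^2+2\|g\|^2+\big(1+\tfrac1{2\alpha}\big)\chi^2 .$$
Since $\alpha\le1/8$ and $\chi^2\le\gamma(\alpha\|p\|^2+\nu\|g\|^2)\le\frac14\|p\|^2+4\|g\|^2$, it follows that
$$\alpha(V_k+\Delta Y_k)\le\tfrac38\big(\|p^k\|^2+\|d^k\|^2+s_k\big)+\tfrac14\|d^{k-1}\|^2+\tfrac{11}4\|g^k\|^2.\tag{3.13}$$

*Step 4: summation.* The square root comes from an upper bound on $Y_k$ that loses only one power of $\delta$. We have
$$\|\hat z\|_A^2\ge\|\hat a\|^2+\|\hat b\|^2-2\mu\|\hat a\|\|\hat b\|\ge\max\big\{\delta(\|\hat b\|^2-\|\hat a\|^2),\ \delta^2\|\hat a\|^2\big\}.$$
Moreover $\|\hat a\|\le\|\hat y\|$, because $a$ is the positive part of $y$. With $2-\gamma\le2\delta$ this gives
$$2Y_k\le\|\hat b\|^2-\|\hat a\|^2+(2-\gamma)\|\hat a\|^2\le3R_k^2/\delta .$$
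Hence, by (3.10),
$$\alpha Y_j+\tfrac{11}4\|g^j\|^2\le\frac6\delta V_j,\qquad\tfrac14\|d^{j-1}\|^2\le\frac1{2\delta}V_j .$$
Summing (3.13) over $j\le k\le N$ and using (3.11), we get
$$\alpha\sum_{k=j}^NV_k+\alpha Y_{N+1}\le\Big(6+\frac12+\frac58\cdot\frac32+\frac{11}4\cdot2\Big)\frac{V_j}\delta\le\frac{13}\delta V_j .$$
By (3.10), (3.12) and $\hat y^k=\hat y^{k+1}-g^k$, the quantity $|Y_k|$ is at most a constant times $V_k$. So $Y_k$ is bounded, $\sum V_k$ converges, and $Y_k\to0$. With $\kappa=\alpha\delta/13$, the tails $S_j=\sum_{k\ge j}V_k$ therefore satisfy
$$S_j\le V_j/\kappa,\qquad S_{j+1}\le(1-\kappa)S_j .$$
Let $i=\lfloor1/\kappa\rfloor$. For $k\ge i$, monotonicity gives $(i+1)V_{k+1}\le S_{k+1-i}\le(1-\kappa)^{k-i}V_1/\kappa$. Thus
$$V_{k+1}\le e^{1-\kappa k}V_1,\tag{3.14}$$
and this also holds for $k<i$, since $V_{k+1}\le V_1$.

Finally we bound $V_1$. Complementarity and $w^*=-\alpha f(z^*)$ give $0\le\alpha f(z^*)\cdot\hat z^1\le\hat w^1\cdot\hat z^1$. Also $g^1=-\hat u^1-\alpha\hat f_R^1$. By Lemma 2.1,
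$$V_1\le\hat w^1\cdot\hat z^1+\tfrac18\|\hat z^1\|^2+\big(\|\hat w^1\|+\tfrac14\|\hat z^1\|\big)^2\le\tfrac{19}{16}\|\hat x^1\|^2 .$$
Now (3.10), (3.14) and $19e/4<13$ prove (3.5). It follows that $r\le e^{-\alpha\delta/26}\le1-\alpha\delta/27$. ∎

The red–black structure is not needed if we allow splittings other than AOR. The idea is to treat a positive semidefinite part of $A$ together with the nonlinearity.

**Theorem 3.9.** *Let $A$ be a symmetric $H_+$-matrix with Jacobi radius at most $\mu$, where $\sqrt3/2\le\mu<1$. There are a positive diagonal $\Omega$ and two splittings of $A$ for which*
$$1-r\ge\frac\delta{216(2+\psi)}.$$
*The splitting matrices vanish wherever $A$ does. After a symmetric permutation, $M_1$ is lower triangular and $N_2$ is strictly lower triangular.*

*Proof.* Assume $D_A=I$. The Perron vectors of the irreducible blocks of $|B_A|$ give a vector $\zeta>0$ with $|B_A|\zeta\le\mu\zeta$. Divide the indices into two classes so as to maximize the sum of $|a_{ij}|\zeta_i\zeta_j$ over pairs in different classes, and order the indices by class. Write $j\sim i$ if $j\ne i$ lies in the class of $i$. Moving $i$ to the other class cannot increase the sum, so
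$$\theta_i:=\frac1{\zeta_i}\sum_{j\sim i}|a_{ij}|\zeta_j\le\frac12 .$$

Let $A_1$ have diagonal entries $\theta_i$, entries $a_{ij}$ for $j\sim i$, and zeros elsewhere. It is symmetric. Gershgorin's theorem, applied to $\operatorname{diag}(\zeta)^{-1}A_1\operatorname{diag}(\zeta)$, places its eigenvalues in $[0,1]$.

The matrix $A_0=A-A_1$ is red–black ordered, with diagonal $D_0\ge\frac12I$ and
$$(|B_{A_0}|\zeta)_i\le(\mu-\theta_i)\zeta_i\le\mu(D_0\zeta)_i .$$
So $D_0^{-1/2}A_0D_0^{-1/2}$ has the form required in Theorem 3.8.

Write $f(z)=A_0z+\tilde\phi(z)$ with $\tilde\phi(z)=A_1z+\phi(z)$. After the same scaling, $\tilde\phi$ is the gradient of a convex function and has Lipschitz constant at most $2+2\psi$. Choose
$$\alpha=\frac1{8(2+\psi)},\quad\beta=\frac4{1+\delta}-\alpha,\quad\Omega=\frac{D_0}\alpha,\quad M_1=\frac{D_0-\beta L_{A_0}}\alpha,\quad M_2=A+L_{A_0}.$$
Equation (3.2) depends only on $\Omega$, $M_1$, $N_2=L_{A_0}$ and $f$. Hence Method 3.3 for $(A,\phi)$ coincides with the AMAOR method for $(A_0,\tilde\phi)$, and Theorem 3.8 applies. ∎

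To combine the bounds, define
$$\Gamma=\inf_A\ \sup_{\Omega,M_1,M_2}(1-r),$$
where $A$ runs over the symmetric $H_+$-matrices of all orders with Jacobi radius at most $\mu$. Define $\Gamma_H$ in the same way, allowing only pairs of $H$-splittings.

**Corollary 3.10.** *For $\psi>0$ and $\sqrt3/2\le\mu<1$,*
$$\frac{1-\mu^2}{2+\psi}\le\Gamma_H\le\frac{2(1+\psi)(1-\mu^2)}{\psi^2},\qquad\frac{\sqrt{1-\mu^2}}{216(2+\psi)}\le\Gamma\le\frac{2\sqrt{1-\mu^2}}{\sqrt{\psi(2+\psi)}}.$$
*For $\psi\ge1$, therefore, $\Gamma_H$ and $\Gamma$ are within absolute constant factors of $(1-\mu)/\psi$ and $\sqrt{1-\mu}/\psi$, respectively.*

*Proof.* Theorems 3.6 and 3.9 give all but the first inequality. For that one, assume $D_A=I$ and take the $H$-splittings with $M_1=I$ and $M_2=A$, and $\Omega=(1+\psi)I$. Then
$$(2+\psi)x^{k+1}=\psi|x^k|-2\phi(z^k)+2B_Az^k .$$
Each map $x\mapsto\psi|x|-2\phi_i(\max\{x,0\})$ is $\psi$-Lipschitz, and $\|B_A\|_2\le\mu$. Hence $r\le(\psi+2\mu)/(2+\psi)$, and $2(1-\mu)\ge1-\mu^2$ completes the proof. ∎

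We close this section by comparing with earlier work.

- Theorem 3.9 of [1] assumes two $H$-splittings with $\langle M_1\rangle\ge\langle M_2\rangle$ and restricts $\Omega$. The $H$-compatible pair in the last proof meets those assumptions. By Theorem 3.6, for $\psi\ge1$ neither general $H$-splittings, nor a larger domain for $\Omega$, nor removal of the ordering can improve its worst-case gap by more than a constant factor.
- Theorem 3.12 of [1] assumes $0<\beta\le\alpha<2/(1+\mu)$, a range covered by Theorem 3.7. Our choice (3.4) satisfies the condition $\Omega\ge(1+\psi)D_A$ of [1], so only the restriction on $\beta$ is given up. With the largest $\alpha$ in (3.4), we have $\beta/\alpha<16(2+\psi)$. Theorem 3.6(iii) shows that no fixed ratio in $[0,3+2\psi)$ can give the square root.
- Equation (3.7) contains the gradient difference $\Delta f_R^{k-1}$ through $g^k$. A correction of this kind is inserted deliberately in [13]; here the modulus splitting produces it. The two-step methods of [12, 13] have a gap of order $\sqrt{(1-\mu)/(1+\psi)}$. Theorem 3.6(iv) shows that no instance of Method 3.3 matches their dependence on $\psi$ on this class.

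## 4. An example

**Example 4.11.** Let $A$ be the five-point matrix on an $m\times m$ grid, with $D_A=4I$ and $m\ge5$. Then
$$\mu=\cos\frac\pi{m+1},\qquad\delta=\sin\frac\pi{m+1}\le\frac12 .$$
Take $\psi=1$. The iteration evaluates $\phi$ only on $z\ge0$, so this class covers the nonlinearities $4\arctan z+q$ and $4\ln(1+z)+q$ used in [1].

By Theorem 3.7, every AMAOR method with $0<\beta\le\alpha<2$ satisfies
$$1-r\le2\sin^2\frac\pi{m+1},$$
for every ordering and every $\Omega$. In red–black order, the choice
$$\alpha=\frac1{12},\qquad\beta=\frac4{1+\delta}-\frac1{12},\qquad\Omega=48I$$
gives, by Theorem 3.8,
$$1-r\ge\frac1{324}\sin\frac\pi{m+1}.$$
The asymptotic worst-case number of sweeps per digit thus falls from at least order $m^2$ to $O(m)$, with the same cost per sweep.

These are statements about the worst $\phi$ in the class. They do not conflict with the small iteration counts that [1] reports for particular data. Our constants are not optimized, and the two displayed bounds separate only when $m$ exceeds about $2000$. We report no numerical experiments.

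## 5. Conclusions

For symmetric $H_+$-matrices with Jacobi radius at most $\mu\in[\sqrt3/2,1)$ and diagonal nonlinearities with relative slopes in $[0,\psi]$, $\psi\ge1$, we have determined the best worst-case gap of the AMMS method up to absolute constants. It has order $(1-\mu)/\psi$ with $H$-splittings and order $\sqrt{1-\mu}/\psi$ with unrestricted splittings, and an explicit sparse sweep attains the latter globally. We have not determined the sharp constants, the sharp dependence on $\psi$ as $\psi\to0$, or the optimal rate for matrices that cannot be symmetrized by diagonal scaling.
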